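# Tight Regret Bounds for Combinatorial Semi-Bandits with Few Observed Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In a stochastic combinatorial semi-bandit, an agent repeatedly chooses at most $K$ of $L$ items and sees the weight of every chosen item. We ask how many of these weights it needs to see. Suppose that it sees only $b$ per step and that the gap is at least $\Delta$. We show that the minimax $n$-step regret is
$$\Theta\left(\frac{KL}{\Delta}\left[\frac Kb+\log\left(1+\frac{n\Delta^2}{KL}\right)\right]\right)$$
for $n\ge K^2L/(b\Delta^2)$, and $\Theta(\min\{Kn,K\sqrt{Ln/b}\})$ for smaller $n$. So the missing observations cost an additive term and do not multiply $\log n$. One computationally efficient algorithm attains both rates. We also determine the optimal worst-case coefficient of $\log n$ exactly. It is the same for one observation per step as for $K$.

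## 1 Introduction

A *stochastic combinatorial semi-bandit* [1, 2] models repeated linear optimization with unknown weights. The agent chooses a feasible set of items, earns the sum of their random weights, and sees each of these weights. The last assumption is demanding. In routing, it means measuring every link of a path. In recommendation, it means asking the user about every displayed item.

Kveton et al. [1] proved that the regret of CombUCB1 is $O(KL(1/\Delta)\log n)$, and that this rate is optimal on their $K$-path problem. In that problem, all items on a path have the same weight, so $K-1$ of the $K$ observations are redundant. This raises a question: are those observations needed to attain the optimal rate on *any* problem?

We let the agent observe only $b$ of the chosen weights. One would expect the regret to grow by a factor of $K/b$, as it does in the existing bounds for related models [3, 4]. Our main result is that it does not. The coefficient of $\log n$ is unchanged, and the budget enters only through an additive term of order $K^2L/(b\Delta)$. We prove that this term is necessary, which determines the minimax regret up to constants at every horizon. For $b=1$, we match even the leading constant of the full-feedback lower bound.

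The reason is that the factor $K$ in [1] pays for correlation, and only weights observed in the same step can be correlated. An agent with a smaller budget collects fewer samples, but its estimation errors are closer to independent. In the worst case, the two effects cancel.

Section 2 defines the problem and our algorithm, and Section 3 states the results. Section 4 treats one observation per step, and Section 5 treats every budget. Section 6 proves the lower bounds. Sections 7 to 9 discuss related work, extensions, and open questions.

## 2 Setting

An instance consists of a ground set $E=\{1,\dots,L\}$, a feasible set $\Theta\subseteq 2^E$ of *solutions* with at most $K\le L$ items each, and a distribution $P$ on $[0,1]^E$ with mean $\bar w$. The weights of different items may be arbitrarily dependent. Let $f(A,w)=\sum_{e\in A}w(e)$.

As in [1], the optimal solution $A^*=\arg\max_{A\in\Theta}f(A,\bar w)$ is unique. The gap of $A$ is $\Delta_A=f(A^*,\bar w)-f(A,\bar w)$. In an $(L,K,\Delta)$ *instance*, all suboptimal solutions have gap at least $\Delta$. Let $\tilde E$ be the set of items that lie in some solution but not in $A^*$, and let $\Delta_{e,\min}=\min_{A\ni e}\Delta_A$ for $e\in\tilde E$.

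The agent has a *budget* $b\in\{1,\dots,K\}$. At time $t$, it chooses $A_t\in\Theta$ and $O_t\subseteq A_t$ with $|O_t|\le b$. Then $w_t\sim P$ is drawn independently of the past. The agent observes $w_t(e)$ for $e\in O_t$ and nothing else. The case $b=K$ is the usual semi-bandit. The horizon $n$ is known, and the regret is
$$R(n)=\mathbb E\sum_{t=1}^n\Delta_{A_t}.$$
An algorithm is *consistent* if $R(n)=o(n^\alpha)$ for every instance and every $\alpha>0$.

The agent has an oracle for $\arg\max_{A\in\Theta}f(A,w)$ with $w\ge0$. By giving $e$ a very large weight, one call finds the best solution that contains $e$, or shows that there is none. Hence $L$ calls optimize over $\{A\in\Theta:A\not\subseteq\hat A\}$ for any $\hat A$.

### 2.1 Algorithm

Our algorithm, CombPeek, chooses its observations at random. It places the items of $A_t$ in $K$ slots, some possibly empty, and observes $b$ slots chosen uniformly. Each chosen item is thus observed with probability $p=b/K$.

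The algorithm works in phases with accuracies $\epsilon_j=K2^{-j}$. Each phase finds a candidate, bounds the value of its competitors, and compares the two.

> **Algorithm 1: CombPeek.** For $j=0,1,\dots$, with $\ell_j=2+\log(1+n\epsilon_j^2/(KL))$:
> 1. Run Probe$(\Theta,j,\ell_j)$ and keep the solution $\hat A$ that it returns.
> 2. Let $\mathcal F=\{A\in\Theta:A\not\subseteq\hat A\}$. If $\mathcal F=\emptyset$, commit to $\hat A$.
> 3. Run Probe$(\mathcal F,j,\ell_j)$ and keep the number $u$ that it returns.
> 4. Choose $\hat A$ for $n_j$ steps, where $n_j$ is the length of the last epoch of Probe$(\cdot,j,\ell_j)$. Let $\hat v$ be the average of $f(O_t,w_t)/p$ over these steps.
> 5. If $\hat v-\epsilon_j\ge u$, commit to $\hat A$.

To *commit* is to choose $\hat A$ in all remaining steps. The algorithm stops at time $n$. It does not know $\Delta$, and it makes $O(L)$ oracle calls per step.

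### 2.2 Probing

Probe is greedy with respect to weight estimates that include a fictitious reward $g_i$. This reward doubles from epoch to epoch. Let $T_t(e)$ and $S_t(e)$ be the number and the sum of the observations of $e$ in the first $t$ steps of the call.

> **Algorithm 2: Probe$(\mathcal F,J,\ell)$.** Let $\kappa=2K+b\ell$, $h=\kappa/(2K)$, $g_i=\kappa/\epsilon_i$, and $m_i=4^i\lceil L\kappa/(bK)\rceil$.
>
> For epochs $i=0,\dots,J$, repeat for $m_i$ steps:
> $$U_t(e)=\frac{S_{t-1}(e)+g_i}{T_{t-1}(e)+h},\qquad A_t=\arg\max_{A\in\mathcal F}f(A,U_t).$$
> Return the solution chosen at a uniformly random step of epoch $J$, and the number $u=\epsilon_J+m_J^{-1}\sum_{t\in\text{epoch }J}f(A_t,U_t)$.

The parameters satisfy
$$1\le h\le g_i/2,\qquad g_i\epsilon_i\ge2K,\qquad Lg_i\le p\,m_i\epsilon_i\le2Lg_i.\tag{1}$$

## 3 Summary of Main Results

Our bounds are expressed through two functions,
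$$\psi(x)=\frac{KL}{x}\left[\frac Kb+\log\left(1+\frac{nx^2}{KL}\right)\right],\qquad \phi(x)=\min_{0\le\theta\le1-x}\mathrm{kl}(\theta,\theta+x),$$
where $\mathrm{kl}$ is the Bernoulli KL divergence. Since $\mathrm{kl}$ is jointly convex and lower semicontinuous, $\phi:[0,1]\to[0,\infty]$ is convex and continuous. It is increasing and finite on $[0,1)$. Moreover, $\phi(x)\ge2x^2$, and $\phi(x)\sim2x^2$ as $x\to0$.

We prove three upper bounds:

| | Budget | Regret |
|---|---|---|
| Theorem 3 | $b=1$ | $\sum_{e\in\tilde E}\frac{K}{2\Delta_{e,\min}}\log n+o(\log n)$ |
| Theorem 4 | any $b$ | $O(\psi(\Delta))$ |
| Theorem 5 | any $b$ | $O(K\sqrt{Ln/b})$ |

Together with our lower bounds, they give the following two statements.

**Theorem 1.** *Let $L\ge2K$ and $0<\Delta\le K/64$. Up to universal constant factors, the minimax regret over $(L,K,\Delta)$ instances with budget $b$ is $\psi(\Delta)$ if $n\ge K^2L/(b\Delta^2)$, and $\min\{Kn,K\sqrt{Ln/b}\}$ otherwise.*

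*Proof.* The upper bounds are Theorems 4 and 5, together with $R(n)\le Kn$.

In the first case, $y=n\Delta^2/(KL)\ge K/b\ge1$. Proposition 1(a) gives the logarithmic term of $\psi$. Proposition 2 gives the other term if $K\ge256$. If $K<256$, then $K/b=O(\log(1+y))$, and the logarithmic term suffices.

In the second case, apply the propositions with gap $\Delta'=\min\{K/64,K\sqrt{L/(bn)}\}\ge\Delta$. Now $n\Delta'^2/(KL)\le K/b$. So Proposition 2 (if $K\ge256$) or Proposition 1(a) (if $K<256$) gives $\Omega(n\Delta')$. ∎

In particular, for $n\ge K^2L/\Delta^2$, a budget of order $1+K/\log(1+n\Delta^2/(KL))$ is necessary and sufficient to match full feedback up to a constant.

**Theorem 2.** *Let $L/K\ge2$ be an integer and $0<\Delta<K$. For every budget $b\in\{1,\dots,K\}$,*
$$\inf\ \sup\ \limsup_{n\to\infty}\frac{R(n)}{\log n}=\frac{(L-K)\Delta}{K\phi(\Delta/K)},$$
*where the infimum is over consistent algorithms and the supremum is over $(L,K,\Delta)$ instances with $|A^*|=K$.*

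*Proof.* Proposition 1(b) gives the lower bound even for $b=K$. Theorem 3 gives the upper bound even for $b=1$, because $|\tilde E|\le L-K$ and $x/\phi(x)$ is nonincreasing by convexity. ∎

## 4 Upper Bound for One Observation

We start with an asymptotic result, whose proof shows the cancellation in its simplest form. Discard the items that lie in no solution. Let $\eta=(\log n)^{-1/8}$ and $s=\lceil\sqrt{\log n}\rceil$.

> **Algorithm 3: CombPeek1.**
> 1. Observe each item $s$ times, and let $\tilde w$ be the averages. Under $\tilde w$, let $\hat A$ be the best solution and $A_e$ the best solution that contains $e$. Let $\hat\Delta_e=f(\hat A,\tilde w)-f(A_e,\tilde w)$. If $\hat\Delta_e<4K\eta$ for some $e\notin\hat A$, go to step 3.
> 2. Observe each $e\in\hat A$ another $N_e=\lceil\eta^{-2}\log n\rceil$ times by choosing $\hat A$. Observe each $e\notin\hat A$ another
> $$N_e=s+\left\lceil\frac{\log n}{K\phi(\hat\Delta_e/K-3\eta)}\right\rceil$$
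> times by choosing $A_e$. Let $\hat w$ be the averages of the new observations. If $\|\hat w-\tilde w\|_\infty\le\eta$, commit to $\hat A$.
> 3. Run CombPeek with $b=1$ in the remaining steps.

A suboptimal item is observed at most about $K\log n/(2\Delta^2)$ times. This is a factor of $K$ fewer than Hoeffding's inequality requires for accuracy $\Delta/K$ at confidence $1-1/n$. It suffices because a wrong commitment requires several independent errors or a few large ones.

**Lemma 1.** *Given any outcome of step 1 with $\hat A\ne A^*$, step 2 commits with probability at most $1/n$.*

*Proof.* Assume that step 2 is executed. Suppose first that $\bar w(e)<\tilde w(e)-2\eta$ for some $e\in\hat A$. Then a commitment requires $\hat w(e)>\bar w(e)+\eta$, which has probability at most $n^{-2}$ by Hoeffding's inequality.

Now suppose that there is no such item. Let $B=A^*\setminus\hat A$, which is nonempty because the weights are nonnegative. Let $\gamma=f(\hat A,\tilde w)-f(A^*,\tilde w)$ and $y=\gamma/K-3\eta$. For $e\in B$, we have $\hat\Delta_e\le\gamma$, and so $N_e\ge\log n/(K\phi(y))$. By the optimality of $A^*$,
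$$f(B,\bar w)-f(B,\tilde w)\ge f(\hat A\setminus A^*,\bar w)-f(B,\tilde w)\ge\gamma-2K\eta.$$
Hence the numbers $x_e=(\bar w(e)-\tilde w(e)-\eta)_+$ satisfy $\sum_{e\in B}x_e\ge Ky$.

A commitment requires $\hat w(e)\le\bar w(e)-x_e$ for all $e\in B$ with $x_e>0$. These events are independent, because they depend on disjoint sets of steps. By the KL form of Hoeffding's inequality [12], they all happen with probability at most $\exp(-\sum_{e\in B}N_e\phi(x_e))$. Finally, pad $(x_e)$ with zeros to length $K$. Jensen's inequality gives $\sum_{e\in B}\phi(x_e)\ge K\phi(y)$, so this probability is at most $1/n$. ∎

**Theorem 3.** *On any instance, the regret of CombPeek1 satisfies*
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{e\in\tilde E}\frac{\Delta_{e,\min}}{K\phi(\Delta_{e,\min}/K)}\le\sum_{e\in\tilde E}\frac{K}{2\Delta_{e,\min}}.$$

*Proof.* See Appendix A.1. Step 2 contributes the stated amount, and everything else contributes $o(\log n)$. ∎

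## 5 Upper Bounds for Any Budget

We now analyze CombPeek at a finite horizon. Consider one call of Probe and fix $g>0$. Let
$$D_t(e)=S_t(e)-T_t(e)\bar w(e),\qquad M_t(e)=T_t(e)+h,\qquad X_t(e)=\frac{(|D_t(e)|-g/4)_+}{M_t(e)}.$$
The quantity $X_t(e)$ is the estimation error that a fictitious reward of $g/4$ fails to cover. In the next lemma, the confidence level $z$ is multiplied by $b$ instead of $K$.

**Lemma 2.** *For any item $e$, $\mathbb E\sup_tX_t(e)\le3/g$. For any fixed $A\subseteq E$ and $z\ge0$,*
$$\mathbb P\Big(\exists t:\ g\sum_{e\in A}X_t(e)\ge2|A|+bz\Big)\le\exp(-z).$$

*Proof.* Let $\pi_k\propto\exp(-|k|)$ be a probability distribution on $\mathbb Z$, so that $\pi_k\ge\exp(-|k|-1)$. Let $\lambda_k=8k/g$ and
$$F_t(e)=\sum_{k\in\mathbb Z}\pi_k\exp\left(\lambda_kD_t(e)-\lambda_k^2T_t(e)/8\right).$$
Condition on the past and on $O_t$. The ratio $F_t(e)/F_{t-1}(e)$ has mean at most one by Hoeffding's lemma, and it equals one for $e\notin O_t$. So $F_t(e)$ is a supermartingale that starts at one.

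The same holds for $\prod_{e\in A}F_t(e)^{1/b}$. Indeed, its ratio is the geometric mean of $b$ variables of mean at most one (padding with ones), and it is bounded by their arithmetic mean.

Let $x=X_t(e)$ and $k=\lfloor gx\rfloor$. If $k\ge1$, then $|D_t(e)|\ge g/4+xT_t(e)$ and $\lambda_k\le8x$. Therefore
$$\lambda_k|D_t(e)|-\lambda_k^2T_t(e)/8\ge\lambda_kg/4=2k.$$
This also holds for $k=0$. Keeping only the term with index $k$ or $-k$ gives $F_t(e)\ge\exp(k-1)\ge\exp(gx-2)$.

Ville's inequality for the product now gives the second claim. For $F_t(e)$, it gives $\mathbb P(g\sup_tX_t(e)\ge2+z)\le\exp(-z)$, which integrates to the first. ∎

**Lemma 3.** *Let $\emptyset\ne\mathcal F\subseteq\Theta$ and $v=\max_{A\in\mathcal F}f(A,\bar w)$. Then Probe$(\mathcal F,J,\ell)$ satisfies:*

*(a) $\mathbb P(u<v)\le\exp(-\ell)$;*

*(b) $\mathbb E(u-v)_+\le23\epsilon_J$;*

*(c) $r_i:=\mathbb E\sum_{t\in\text{epoch }i}(v-f(A_t,\bar w))\le24m_i\epsilon_i$ for all $i\le J$.*

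*Proof.* See Appendix A.2. The difficulty is that the bonuses $g_i/M_t(e)$ form a harmonic sum, which threatens an extra logarithm. We compare the counts with a deterministic log-barrier design. This shows that their geometric mean grows only by a constant factor per epoch. ∎

**Theorem 4.** *On any $(L,K,\Delta)$ instance, the regret of CombPeek is at most $C\psi(\Delta)$, where $C$ is a universal constant.*

*Proof.* See Appendix A.3. The cost of a phase grows by a factor of at most four. Once $\epsilon_j$ is well below the gap, each phase commits with probability at least $7/8$. ∎

The same algorithm has a gap-free guarantee.

**Theorem 5.** *On any instance, the regret of CombPeek is at most $CK\sqrt{Ln/b}$, where $C$ is a universal constant.*

*Proof.* See Appendix A.4. If the gap is too small for Theorem 4 to give this bound, the horizon ends before the phases become expensive. ∎

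## 6 Lower Bounds

The two terms of $\psi$ come from different problems. The logarithmic term comes from the $K$-path problem of [1], by a standard change of measure [13, 14]. This problem has $q=\lfloor L/K\rfloor$ disjoint solutions of size $K$, called paths. All items on a path share one Bernoulli weight.

**Proposition 1.** *The following hold even for $b=K$.*

*(a) If $L\ge2K$ and $0<\Delta\le K/64$, then any algorithm has $R(n)\ge\frac{KL}{102\Delta}\log(1+\frac{n\Delta^2}{KL})$ on some $(L,K,\Delta)$ instance.*

*(b) If $L/K\ge2$ is an integer and $0<\Delta<K$, then on some $K$-path instance with gap $\Delta$, any consistent algorithm has $\liminf_n\frac{R(n)}{\log n}\ge\frac{(L-K)\Delta}{K\phi(\Delta/K)}$.*

*Proof.* Let $\delta=\Delta/K$. Give path 1 mean $\theta+\delta$ and all other paths mean $\theta$, and let $R$ be the regret. Some other path is chosen at most $R/((q-1)\Delta)$ times in expectation. Raise its mean to $\theta+\delta+\delta'$, where $0<\delta'\le\delta$, and let $R'$ be the new regret.

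The Bretagnolle–Huber inequality [14, Theorem 14.2] states that $\mathbb P(G)+\mathbb P'(G^c)\ge\frac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P'))$. Let $G$ be the event that path 1 is chosen at most $n/2$ times. Then
$$R+R'\ge\frac{nK\delta'}4\exp\left(-\frac{R\cdot\mathrm{kl}(\theta,\theta+\delta+\delta')}{(q-1)\Delta}\right).\tag{2}$$

(a) Take $\theta=1/2-\delta$ and $\delta'=\delta$. Both instances have gap $\Delta$, and the divergence is at most $17\delta^2$. Let $z=17\Delta\max\{R,R'\}/((q-1)K^2)$. Then (2) gives $z\exp(z)\ge n\Delta^2/(KL)$. The claim follows from $z\exp(z)\le\exp(2z)-1$ and $q-1\ge L/(3K)$.

(b) Let $\theta$ attain $\phi(\delta)$. Then $\theta+\delta<1$, because $\phi(\delta)$ is finite. For small fixed $\delta'$, consistency gives $R+R'\le n^{o(1)}$. Take logarithms in (2), let $n\to\infty$, and then let $\delta'\to0$. ∎

The additive term needs a different problem, because the $K$-path problem is insensitive to $b$. We hide the optimal solution in an error-correcting code.

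**Proposition 2.** *Let $K\ge256$, $L\ge2K$, and $0<\Delta\le K/64$. Any algorithm with budget $b$ has $R(n)\ge c\min\{n\Delta,K^2L/(b\Delta)\}$ on some $(L,K,\Delta)$ instance, where $c>0$ is a universal constant.*

*Proof.* Let $k=\lfloor K/16\rfloor$, so that $k\ge16$ and $k\ge K/17$. Let $q\ge2$ be the largest power of two not exceeding $L/K$. Lemma 4 (Appendix B) gives a feasible set of solutions of size $K$ with two properties. Distinct solutions differ in more than $k$ items, and a uniformly random solution contains any given $k$ items with probability at most $q^{-k}$.

Draw $A^*$ uniformly and let $\delta=16\Delta/K\le1/4$. Let the weights be independent Bernoulli variables, with mean $1/2+\delta$ on $A^*$ and $1/2$ elsewhere. All gaps then exceed $\Delta$. Let
$$s=\left\lfloor\frac1{1400\delta^2}\right\rfloor,\qquad\tau=\frac{(s+1)kq}{8b}=\Omega\left(\frac{K^2L}{b\Delta^2}\right).$$
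It suffices to show that $\mathbb P(A_t=A^*)\le1/2$ for all $t\le\tau+1$.

Generate the observations in advance. For each item, draw its first $s$ observations and two further i.i.d. lists, with means $1/2$ and $1/2+\delta$. At the $(s+1)$-th observation of $e$, we *query* whether $e\in A^*$, and from then on we read the appropriate list. Before step $t$, at most $N=\lfloor kq/8\rfloor$ items are queried.

Let $\mathbb Q$ be the law of the same construction, except that the first $s$ observations of every item have mean $1/2$. Then
$$\mathrm{KL}(\mathbb P,\mathbb Q)=Ks\cdot\mathrm{kl}(1/2+\delta,1/2)\le4Ks\delta^2\le K/350.$$

Under $\mathbb Q$, condition on all pre-drawn observations and on the randomness of the algorithm. Then $A^*$ is still uniform, and $A_t$ is the output of a deterministic decision tree with at most $N$ queries. Let $I$ be the set of positions of the first $k$ positive answers, or of all positive answers if there are fewer.

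A fixed value of $I$ with $|I|=k$ determines $k$ distinct items that must lie in $A^*$. A fixed value with $|I|<k$ determines all answers, and hence $A_t$. In both cases, the probability that $I$ has this value and $A_t=A^*$ is at most $q^{-k}$. With $z=3/(2q)<1$,
$$\mathbb Q(A_t=A^*)\le q^{-k}\sum_{i\le k}\binom Ni\le(qz)^{-k}(1+z)^N\le(2/3)^k\exp(3k/16)\le\exp(-k/5).$$
By data processing, $\mathbb P(G)\log(1/\mathbb Q(G))\le\mathrm{KL}(\mathbb P,\mathbb Q)+\log2$ for any event $G$. Therefore
$$\mathbb P(A_t=A^*)\le\frac{5(K/350+\log2)}{k}<\frac12.\qquad∎$$

## 7 Related Work

Gai et al. [2] introduced the UCB approach to this problem. Kveton et al. [1] proved the full-feedback bound $\sum_{e\in\tilde E}534K\log n/\Delta_{e,\min}+O(KL)$. Theorem 3 has the same form, with asymptotic constant $1/2$, and uses one observation per step. The optimal gap-free rate with full feedback is $\sqrt{KLn}$ [10], and Ye et al. [11] approach it within a factor of $\log K$ by an index policy. The rate in Theorem 5 is what importance weighting in [10] would suggest. Our contribution there is to attain it together with the tight gap-dependent rate.

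The closest use of a single observation is by Chen et al. [4]. For the sake of privacy, their algorithm updates only the least observed chosen item. For sums of weights and constant privacy level, their bound is $O(K^2L(1/\Delta)\log n)$. Bounds for probabilistically triggered items [3] are divided by the observation probability. Wang and Chen [5] remove this factor when rarely observed items have a proportionally small effect on the payoff, which is not the case here.

It is known that independent weights are easier to learn. Combes et al. [6] showed this, Degenne and Perchet [7] obtained the leading term $O(L(\log^2K)(1/\Delta)\log n)$, and later algorithms adapt to the covariance [8, 9]. One can simulate independent weights by repeating each solution $K$ times and observing one item each time. Combined with [7], this gives our leading term for $b=1$ up to a factor of $\log^2K$. It does not give the exact constant or the tight additive term.

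Several of our tools are borrowed:

- The three steps of CombPeek1 follow the pattern of [15].
- Lemma 2 combines products of mixture martingales [16] with a Hölder-type exponent in the spirit of Finner [17].
- Indices with a fictitious reward appear in reward-biased estimation [18].
- Designs that trade reward against inverse probabilities are standard in contextual bandits [19]. We use one only in the analysis.
- The confidence levels $\ell_j$ are modeled on [20].

## 8 Extensions

**Lost observations.** Suppose that each chosen weight reaches the agent with known probability $\rho$, independently of everything else. The agent can simulate the same coin flips for empty slots. Let $b=\max\{1,\lfloor\rho K\rfloor\}$. Repeat each step of CombPeek until at least $b$ slots survive, and keep $b$ of them at random. A repetition succeeds with probability at least $\min\{1,\rho K\}/2$. So Theorem 4 gives
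$$R(n)=O\left(\frac L\Delta\left[\frac K\rho+\Big(K+\frac1\rho\Big)\log n\right]\right).$$
In the coefficient of $\log n$, the costs of correlation and of erasures add instead of multiplying.

**Observing the sum.** In the worst case, the sum of the weights is less useful than a single weight by a factor of order $K$. Let each solution consist of a common core of $K-1$ items and one of the other $L-K+1$ items. These other items are independent Bernoulli variables, one with mean $1/2$ and the rest with mean $1/2-\Delta>0$. Independently, let the total weight of the core equal $s\in\{0,\dots,K-1\}$ with probability $\nu(s)=\frac2{K+1}\sin^2\frac{\pi(s+1)}{K+1}$.

Bounding KL by $\chi^2$, the divergence between a suboptimal and the optimal sum is at most
$$\Delta^2\sum_{s=0}^K\frac{2(\nu(s)-\nu(s-1))^2}{\nu(s)+\nu(s-1)}\le4\Delta^2\sum_{s=0}^K\left(\sqrt{\nu(s)}-\sqrt{\nu(s-1)}\right)^2=8\Delta^2\left(1-\cos\frac\pi{K+1}\right),$$
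where $\nu(-1)=\nu(K)=0$. By the argument of Proposition 1(b), a consistent agent that sees only the sum has $\liminf_nR(n)/\log n\ge(L-K)K^2/(4\pi^2\Delta)$.

## 9 Conclusions

We have determined the minimax regret of stochastic combinatorial semi-bandits, up to constants, for every observation budget and horizon. In the worst case, observing more items shortens the initial learning period and has no effect on the coefficient of $\log n$.

These are worst-case statements, and extra observations can still help on particular instances. The constants in Theorems 4 and 5 are large, and our stopping rules rely on the uniqueness of the optimal solution. Proposition 2 uses a feasible set built from a code. We do not know whether its additive term is necessary for paths or matchings.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 3

Fix the instance. In this proof only, the hidden constants may depend on it. Step 1 takes $O(\sqrt{\log n})$ steps. Step 2 always takes $O(\log^{5/4}n)$ steps, because $\phi(\hat\Delta_e/K-3\eta)\ge2\eta^2$. By Lemma 1, wrong commitments in step 2 contribute at most $K$ to the regret.

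Let $G=\{\|\tilde w-\bar w\|_\infty\le\eta/2\}$. This event fails with probability at most $\beta=2L\exp(-s\eta^2/2)$, which vanishes faster than any power of $1/\log n$. So outside $G$, step 2 contributes $o(1)$.

On $G$, for all large $n$, we have $\hat A=A^*$, $\Delta_{A_e}=\Delta_{e,\min}$, and $|\hat\Delta_e-\Delta_{e,\min}|\le K\eta$ for all $e\in\tilde E$. Step 2 is then executed, and its regret is at most
$$\sum_{e\in\tilde E}\Delta_{e,\min}\left(s+1+\frac{\log n}{K\phi(\Delta_{e,\min}/K-4\eta)}\right).$$
Since $N_e\ge s$ for all $e$, the test in step 2 then fails with probability at most $\beta$. So step 3 is reached with probability at most $2\beta$. It costs $O(\log n)$ by Theorem 4, and therefore contributes $o(1)$. The claim follows from the continuity of $\phi$ and from $\phi(x)\ge2x^2$. ∎

### A.2 Proof of Lemma 3

Let $A^\circ\in\mathcal F$ attain $v$, and let $\mathcal X$ be the convex hull of the indicator vectors of $\mathcal F$. Let $X^i_t(e)$ be $X_t(e)$ with $g=g_i$, and let $Z_i(e)=\sup_tX^i_t(e)$. By Lemma 2 and (1), any deterministic $x\in\mathcal X$ satisfies
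$$\mathbb E\langle x,Z_i\rangle\le3K/g_i\le1.5\epsilon_i.\tag{3}$$
In epoch $i$, we have $U_t(e)-\bar w(e)=(D_{t-1}(e)+g_i-h\bar w(e))/M_{t-1}(e)$. Since $h\le g_i/2$,
$$\frac{g_i}{4M_{t-1}(e)}-X^i_{t-1}(e)\le U_t(e)-\bar w(e)\le\frac{|D_{t-1}(e)|+g_i}{M_{t-1}(e)}.\tag{4}$$

By Lemma 2, with probability at least $1-\exp(-\ell)$, we have $\sum_{e\in A^\circ}X^J_t(e)\le\kappa/g_J=\epsilon_J$ for all $t$. On this event, (4) gives $f(A_t,U_t)\ge f(A^\circ,U_t)\ge v-\epsilon_J$ throughout epoch $J$. This proves (a).

For $t$ in epoch $i$, define
$$Q_t=\sum_{e\in A_t}\frac{|D_{t-1}(e)|+g_i}{M_{t-1}(e)},\qquad a_i=\frac1{m_i\epsilon_i}\mathbb E\sum_{t\in\text{epoch }i}Q_t,\qquad a=\max_{i\le J}a_i<\infty.$$
By (4) and the choice of $A_t$,
$$v-f(A^\circ,Z_i)\le f(A_t,U_t)\le f(A_t,\bar w)+Q_t\le v+Q_t.\tag{5}$$
Together with (3), this gives $r_i\le(a+1.5)m_i\epsilon_i$ and $\mathbb E(u-v)_+\le(a+1)\epsilon_J$. So (b) and (c) follow once we show that $a\le22$.

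Fix an epoch $i$. Below, sums over $t$ range over this epoch. We repeatedly use the identity $\mathbb E[\mathbb 1\{e\in A_t\}Y]=\mathbb E[\mathbb 1\{e\in O_t\}Y]/p$, which holds for any $Y$ that is determined before $O_t$ is drawn.

**Noise.** The successive observations of an item are i.i.d., because $O_t$ is chosen before $w_t$. Let $\hat w_s(e)$ be the average of the first $s$ of them, continuing the sequence beyond the call if needed. Let $\zeta=\epsilon_i/K$. By Hoeffding's inequality,
$$\sum_{s\ge1}\mathbb E(|\hat w_s(e)-\bar w(e)|-\zeta)_+\le\int_\zeta^\infty\sum_{s\ge1}2\exp(-2sx^2)\,dx\le\int_\zeta^\infty\frac{dx}{x^2}=\frac1\zeta.$$
Each value of $T_{t-1}(e)$ occurs at most once among the steps with $e\in O_t$. Therefore, using (1),
$$\mathbb E\sum_t\sum_{e\in A_t}\frac{|D_{t-1}(e)|}{M_{t-1}(e)}\le m_iK\zeta+\frac L{p\zeta}\le1.5m_i\epsilon_i.$$

**Bonuses.** Let $M(e)$ be the value of $M_t(e)$ at the start of the epoch, and let $N(e)$ be the number of observations of $e$ during it. Let $E'$ be the set of items that occur in $\mathcal F$. We have $1/z\le2\log(1+1/z)$ for $z\ge1$, and $g_i/(pm_i\epsilon_i)\le1/L$. Telescoping the bonuses and adding the noise term gives
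$$a_i\le1.5+\frac2L\,\mathbb E\sum_{e\in E'}\log\left(1+\frac{N(e)}{M(e)}\right).\tag{6}$$

**A reference design.** Let $x$ maximize $\langle x,\bar w\rangle+(\epsilon_i/L)\sum_{e\in E'}\log x(e)$ over $\mathcal X$. This point is deterministic and positive on $E'$. First-order optimality in the direction of $A\in\mathcal F$ gives
$$\frac{\epsilon_i}L\sum_{e\in A}\frac1{x(e)}\le\epsilon_i+\langle x,\bar w\rangle-f(A,\bar w)\le\epsilon_i+v-f(A,\bar w).\tag{7}$$
The first inequality with $A=A^\circ$ also shows that $\langle x,\bar w\rangle\ge v-\epsilon_i$.

Let $y(e)=pm_ix(e)$. Then $1+N/M\le(1+N/y)(1+y/M)$ for each item. By (6) and Jensen's inequality,
$$a_i\le1.5+2\log(1+H_1)+2\log(1+H_2),$$
where
$$H_1=\frac1L\mathbb E\sum_{e\in E'}\frac{N(e)}{y(e)},\qquad H_2=\frac1L\mathbb E\sum_{e\in E'}\frac{y(e)}{M(e)}.$$
By (7),
$$H_1=\frac1{m_iL}\mathbb E\sum_t\sum_{e\in A_t}\frac1{x(e)}\le1+\frac{r_i}{m_i\epsilon_i}\le a+2.5.$$

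By (1), $H_2\le(2g_i/\epsilon_i)\,\mathbb E\sum_ex(e)/M(e)$. If $i=0$, then $M(e)=g_0/2$ and $H_2\le4$. If $i\ge1$, take any step $t'$ of epoch $i-1$. Since $M_{t'-1}(e)\le M(e)$ and $\langle x,U_{t'}\rangle\le f(A_{t'},U_{t'})$, inequalities (4) and (5) give
$$\frac{g_{i-1}}4\sum_e\frac{x(e)}{M(e)}\le\langle x,U_{t'}-\bar w+Z_{i-1}\rangle\le Q_{t'}+\epsilon_i+\langle x,Z_{i-1}\rangle.$$
Average over $t'$ and take expectations. By (3), the right side becomes at most $(a+2)\epsilon_{i-1}$. So $H_2\le32(a+2)$ in all cases.

Maximizing over $i$, we obtain
$$a\le1.5+2\log(a+3.5)+2\log(32a+65).$$
The right side is below $21.3$ at $a=22$, and its slope is less than one for $a\ge22$. Hence $a\le22$. ∎

### A.3 Proof of Theorem 4

For $z\ge1$,
$$\psi(x)/z\le\psi(zx)\le\frac{1+2\log z}z\,\psi(x)\le2\psi(x).\tag{8}$$
Regret is a sum of nonnegative terms, so we may let the last phase run to its end.

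**The competitors.** The indices $U_t$ are positive, so step 1 never chooses a proper subset of $A^*$. If all solutions are subsets of $A^*$, the algorithm commits in phase 0 with no regret. Otherwise, let
$$\Gamma=\min\{\Delta_A:A\not\subseteq A^*\}\in[\Delta,K].$$
Write $v^*=f(A^*,\bar w)$, and let $v$ be the optimal value over the set $\mathcal F$ in step 2. There are two cases:

- If $\hat A=A^*$, then $v=v^*-\Gamma$.
- If $\hat A\ne A^*$, then $\Delta_{\hat A}\ge\Gamma$. Moreover, $A^*\not\subseteq\hat A$ because the weights are nonnegative, and so $v=v^*$.

In both cases, $\mathcal F$ is nonempty.

**The cost of a phase.** Let $\Lambda_j=KL(2K/b+\ell_j)$. Then
$$4KL\le\Lambda_j\le n_j\epsilon_j^2\le2\Lambda_j,\qquad \Lambda_j/\epsilon_j\le4\psi(\epsilon_j).$$
Condition on the start of phase $j$. By Lemma 3(c), $\mathbb E\Delta_{\hat A}\le24\epsilon_j$.

Given $\hat A$, the estimate $\hat v$ averages $n_j$ i.i.d. variables in $[0,K]$ with mean $f(\hat A,\bar w)$. Since $n_j\epsilon_j^2\ge K^2\ell_j$, it deviates by more than $\epsilon_j$ in a given direction with probability at most $\exp(-2\ell_j)$.

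Given $\hat A\ne A^*$, a commitment requires $u<v^*$ or $\hat v>f(\hat A,\bar w)+\epsilon_j$. By Lemma 3(a), this has probability at most $2\exp(-\ell_j)$. So the expected regret of a wrong commitment is at most
$$48n\epsilon_j\exp(-\ell_j)\le48KL/\epsilon_j\le12n_j\epsilon_j.$$
By Lemma 3(c), steps 1, 3, and 4 cost at most $48n_j\epsilon_j$, $48n_j\epsilon_j+\frac43n_j\Gamma$, and $24n_j\epsilon_j$, respectively. The total cost of the phase is therefore at most
$$C_j=2\Lambda_j(132\epsilon_j+2\Gamma)/\epsilon_j^2.$$

For $j\le j'$, we have $\ell_j\le\ell_{j'}+(j'-j)\log4$, and so $\Lambda_j\le(1+j'-j)\Lambda_{j'}$. Hence
$$\Gamma\le1000\epsilon_{j'}\quad\Longrightarrow\quad\sum_{j\le j'}C_j=O(\Lambda_{j'}/\epsilon_{j'})=O(\psi(\epsilon_{j'})).\tag{9}$$

**Stopping.** Let $j^*$ be the first phase with $\epsilon_j\le\Gamma/500$. Then $\Gamma<1000\epsilon_{j^*}$. A phase $j\ge j^*$ commits whenever $\hat A=A^*$, $\hat v\ge v^*-\epsilon_j$, and $u\le v+498\epsilon_j$. By Markov's inequality, the deviation bound for $\hat v$, and Lemma 3(b), one of these conditions fails with probability at most
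$$\frac{24}{500}+\exp(-4)+\frac{23}{498}<\frac18.$$
So phase $j^*+k$ starts with probability at most $8^{-k}$. Since $\Lambda_j$ is decreasing, $C_{j^*+k}\le4^kC_{j^*}$. By (9) and (8),
$$R(n)\le\sum_{j\le j^*}C_j+C_{j^*}=O(\psi(\epsilon_{j^*}))=O(\psi(\Gamma))=O(\psi(\Delta)).\qquad∎$$

### A.4 Proof of Theorem 5

We keep the notation of Appendix A.3. Let $\epsilon=K\sqrt{L/(bn)}$, so that $n\epsilon=K\sqrt{Ln/b}$ and $\psi(\epsilon)\le2n\epsilon$.

If $\epsilon\ge K$, then $R(n)\le Kn\le n\epsilon$. If $\Gamma\ge\epsilon$, then $R(n)=O(\psi(\Gamma))=O(\psi(\epsilon))$ by Appendix A.3 and (8).

Otherwise, let $j'$ be the first phase with $\epsilon_j\le\epsilon$. Then $\Gamma<\epsilon<2\epsilon_{j'}$. Moreover, $n_{j'}\ge2K^2L/(b\epsilon^2)=2n$, so no later phase starts. By (9) and (8), $R(n)=O(\psi(\epsilon_{j'}))=O(\psi(\epsilon))$. ∎

## B Technical Lemmas

**Lemma 4.** *Let $K\ge256$, $k=\lfloor K/16\rfloor$, and $q=2^r\ge2$. There is a family of $K$-element subsets of a $qK$-element set with the following properties. Distinct members satisfy $|A\setminus A'|>k$, and a uniformly random member contains any given $k$ elements with probability at most $q^{-k}$.*

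*Proof.* We use the Gilbert–Varshamov argument. Let $\mathcal C$ be a uniformly random subspace of $\mathbb F_2^K$ of dimension $\lfloor K/2\rfloor$. A fixed nonzero vector lies in $\mathcal C\cup\mathcal C^\perp$ with probability at most $3\cdot2^{-K/2}$. At most $2^{0.34K}$ vectors have Hamming weight at most $k$, because the binary entropy of $1/16$ is below $0.34$. So for some $\mathcal C$, all nonzero vectors of $\mathcal C$ and $\mathcal C^\perp$ have weight greater than $k$.

For this $\mathcal C$, distinct codewords differ in more than $k$ coordinates. Its projection onto any $k$ coordinates is surjective, since otherwise $\mathcal C^\perp$ would contain a nonzero vector supported on them.

Take the ground set $\{1,\dots,K\}\times\mathbb F_2^r$. To each $(c^1,\dots,c^r)\in\mathcal C^r$, assign the set $\{(i,(c^1_i,\dots,c^r_i)):1\le i\le K\}$. The first property follows from the distance of $\mathcal C$. For the second, $k$ elements with distinct first coordinates lie in a random member with probability exactly $q^{-k}$, and any other $k$ elements lie in no member. ∎
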